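# EXACT MINIMAX ESTIMATION OF LONG MEMORY IN ARFIMA MODELS OF GROWING ORDER AND IN ANALYTIC SEMIPARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic minimax mean squared error, including its constant, for the memory parameter of a Gaussian ARFIMA$(p,d,q)$ series of length $n$. We assume that $p+q\to\infty$ with $p+q=n^{o(1)}$. The reciprocal roots are assumed to lie in a known compact region $K$ of the open unit disc, which contains the origin and satisfies a mild regularity condition. The risk is asymptotic to $V/n$, where $V$ is the value of a linear program over measures on $K$ with mass at most $p+q$ and Green potential at most $\frac12\log n$. It grows linearly in $p+q$ at first, and stops growing when $p+q$ reaches a multiple of $\log n$. Without the constraint on mass, the same formula gives the risk when the log short-memory spectrum is bounded and analytic in a given regular region about zero frequency, and the spectrum has bounded integral elsewhere. Thus the broadband rate $(\log n)/n$ needs no global smoothness. Analyticity in a disc, in place of the whole strip of the same width, costs exactly a factor $4/\pi$. A prewhitened fractional exponential estimator attains these bounds to within any prescribed factor exceeding one.

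## 1. INTRODUCTION

Let $y_0,\ldots,y_{n-1}$ be observations from a stationary Gaussian series with spectral density

$$f(\omega)=|1-e^{i\omega}|^{-2d}f^*(\omega),\qquad \omega\in[-\pi,\pi],$$

where $|d|<\frac12$ and $f^*$ is positive and continuous near zero. We ask how accurately $d$ can be estimated, given what is known about the short-memory factor $f^*$.

If $f^*$ is an ARMA spectrum of known, fixed order, the variance of an efficient estimator is of order $1/n$ (Dahlhaus, 1989). Fixed orders can also be selected consistently (Huang *et al.*, 2022; Cai, 2026). If $f^*$ is only assumed smooth near zero, local polynomial methods give squared errors of order $n^{-1+\delta}$, where $\delta>0$ decreases with the smoothness (Andrews and Guggenberger, 2003; Andrews and Sun, 2004).

Broadband methods lie between these two cases. The fractional exponential (FEXP) estimator of Janacek (1982) fits $h$ cosine terms to $\log f^*$ over all frequencies. Its mean squared error is of order $(\log n)/n$ when the cosine coefficients decay exponentially (Moulines and Soulier, 1999; Hurvich and Brodsky, 2001). Iouditsky *et al.* (2001) showed that this rate is minimax when $\log f^*$ is analytic in a strip $|\operatorname{Im}\omega|<\rho$. The constant $1/(2\rho)$ for the strip goes back to their paper, which is the closest predecessor of this one. Bhansali *et al.* (2006) and Narukawa and Matsuda (2011) obtained the asymptotic variance $h/n$ for autoregressive and exponential fits of growing order $h$.

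Hurvich (2001) studied the choice of $h$, and his analysis suggests two questions. First, he noted that some ARMA spectra might allow a rate faster than $(\log n)/n$. What is the best attainable accuracy over ARFIMA models, and at what order does the parametric problem become the semiparametric one? Second, the bias of the FEXP estimator is governed by the root of largest modulus, wherever that root lies, although he showed that the relevant loss is local to zero frequency. How much do distant roots, and global smoothness, really matter?

We answer both questions with one formula. Let $D$ be the open unit disc, and put

$$P(a)=\frac{1-|a|^2}{|1-a|^2},\qquad g(z,a)=\log\left|\frac{1-\bar az}{z-a}\right|,\qquad U^\mu(z)=\int g(z,a)\,d\mu(a).$$

For a region $K$, $0<k\le\infty$ and $\Lambda>0$, define

$$V(k,\Lambda)=\sup\left\{\int P\,d\mu:\ \mu(D)\le k,\quad U^\mu\le\Lambda\text{ on }D\right\}, \tag{1}$$

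where $\mu$ ranges over positive measures with compact support in $K\cap D$.

Suppose that the reciprocal ARMA roots lie in a fixed, regular, compact region $K\subset D$ containing zero, and that $p+q\to\infty$ with $p+q=n^{o(1)}$. We prove that

$$\inf_{\hat d}\ \sup_{\mathrm{ARFIMA}(p,d,q)}\mathrm E(\hat d-d)^2\ \sim\ \frac1n\,V\!\left(p+q,\tfrac12\log n\right). \tag{2}$$

The class is not convex, and it includes models with repeated or cancelling roots. With $k=\infty$ in place of $p+q$, the same formula holds when $\log f^*$ is bounded and analytic off $K$. In that case $K$ may contain an arc of the unit circle, on which only a bound for the integral of $f^*$ is required.

Several ingredients have precedents. Sums of Poisson kernels appear in variance formulas for transfer function estimates (Ninness and Hjalmarsson, 2004) and in Bernstein inequalities for rational functions (Borwein and Erdélyi, 1996). Green potentials govern the approximation of analytic classes (Widom, 1972). Exact constants for estimating functions analytic in a strip were given by Golubev *et al.* (1996). To our knowledge, formula (2) and its semiparametric version for general regions are new.

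Section 2 defines the classes and the estimator. Section 3 states six lemmas and derives the main theorems from them. Section 4 evaluates the risk in examples, and Section 5 discusses the limits of the results. The lemmas are proved in the Appendices.

## 2. THE PREWHITENED FEXP ESTIMATOR

Let $K$ be a compact subset of the closed disc $\bar D$, symmetric about the real axis, with $1\notin K$. Put $E=\{\omega\in[-\pi,\pi]:e^{i\omega}\notin K\}$. We consider two classes of spectral densities, with $d$ ranging over $(-\frac12,\frac12)$ in both.

The ARFIMA class $\mathcal A(p,q,K)$ is defined when $0\in K\subset D$. Its members have

$$f^*(\omega)=\sigma^2\left|\frac{\theta(e^{i\omega})}{\phi(e^{i\omega})}\right|^2,\qquad \phi(z)=\prod_{j=1}^p(1-a_jz),\qquad \theta(z)=\prod_{j=1}^q(1-b_jz),$$

where $\sigma>0$, the polynomials are real, and all $a_j,b_j\in K$. Since $0\in K$, lower orders are included.

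The semiparametric class $\mathcal S(K,L)$ consists of the densities for which $\int f^*\le L$ and $\log f^*(\omega)=\psi(e^{i\omega})$ on $E$. Here $\psi$ is continuous on $\bar D\setminus K$, analytic in $D\setminus K$, and satisfies $|\psi|\le L$. By reflection, $\log f^*$ is analytic in a complex neighbourhood of $E$.

Write $\mathcal C_n$ for the class under study. Put $k=p+q$ in the first case and $k=\infty$ in the second. Fix $0<\varepsilon<1$ and define

$$\Lambda=\tfrac12\log n,\qquad V_n=V(k,\Lambda),\qquad h=(1+\varepsilon)V_n,\qquad x(\omega)=-2\log|1-e^{i\omega}|.$$

Then $\log f=dx+\log f^*$. The estimator is built in three steps.

*Step 1: a spectral estimate.* An ARMA spectrum of order $k$ can vary by a factor $e^{ck}$, so leakage must be controlled. We use a Welch (1967) estimate with binomial weights. Let $X_t=y_t-y_{t-1}$ and $m=\lceil n^{2/3}\rceil$, and set

$$\hat I(\omega)=\frac1{2\pi\binom{2m}{m}(n-m-1)}\sum_{t=m+1}^{n-1}\left|\sum_{s=0}^m\binom ms e^{is\omega}X_{t-s}\right|^2,\qquad Z=\log\hat I+x .$$

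The function $Z$ estimates $\log f$. Write $\xi=Z-\log f$ for its error.

*Step 2: a pilot fit.* If $K\subset D$, let $E_0=[-\pi,\pi]$. Otherwise let $E_0\subset E$ be a symmetric finite union of closed intervals, containing a neighbourhood of zero, and chosen as in Lemma 4. Put $J=h^3$, and divide $E_0\cap[1/J,\pi]$ into intervals, called bins, of lengths between $1/J$ and $2/J$.

Choose $\tilde f\in\mathcal C_n$ to minimize, within $n^{-1/2}$, the largest absolute bin average of $Z-\log\tilde f$. A measurable choice is obtained by searching a countable subclass whose vectors of bin averages are dense. Let $\tilde d$ be the memory parameter of $\tilde f$.

*Step 3: an FEXP correction.* Choose an even, infinitely differentiable function $\chi$, with compact support in $\{|t|>1\}$, such that

$$\int\frac{\chi(t)}{|t|}\,dt=1,\qquad 2\int\chi^2\le1+\varepsilon .$$

This is possible by approximating $(2|t|)^{-1}1_{\{|t|>1\}}$. Put

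$$W(v)=\frac1{2\pi}\int\chi(t)e^{itv}\,dt,\qquad \eta=n^{-1/20},\qquad w(\omega)=hW(h\omega)\,1_{\{\eta\le|\omega|\le h^{-1/2}\}}.$$

The estimator $\hat d$ is

$$\tilde d+\frac{\int w\,(Z-\log\tilde f)}{\int wx}, \tag{3}$$

truncated to $[-\frac12,\frac12]$. The correction is a smooth, localized version of Janacek's estimator of order $h$, applied to the residual log spectrum.

Here is the heuristic meaning of (1). Near zero frequency, a root at $a$ has the effect of $P(a)$ cosine terms. There are at most $k$ roots, which gives the constraint on mass. To imitate a change $\delta$ in $d$, roots distributed as $\mu$ must move by about $\delta\exp(U^\mu)$. Since $\delta$ is roughly $n^{-1/2}$ and the roots must stay in $K$, this gives the constraint on the potential.

## 3. THEORETICAL RESULTS

The set $K$ does not depend on $n$. Besides symmetry and $1\notin K$, we require the following.

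**ASSUMPTION 1.** $K$ is the closure of a nonempty symmetric open set $O\subset D$ with finitely many components. The set $D\setminus K$ is connected, and only finitely many of its limit points lie both in $K$ and on the unit circle.

No smoothness of the boundary is needed. The last requirement is automatic when $K\subset D$.

**ASSUMPTION 2.** One of the following holds.

(i) $\mathcal C_n=\mathcal A(p,q,K)$, where $0\in K\subset D$, $k=p+q\to\infty$ and $k=n^{o(1)}$.

(ii) $\mathcal C_n=\mathcal S(K,L)$, where $L\ge7$ and $L=n^{o(1)}$.

The bound $L\ge7$ only ensures that densities near $f^*\equiv1$ belong to the class.

Constants $C,c>0$ may depend on $K$, $\varepsilon$ and $\chi$, but not on $n$ or $f$. All asymptotic statements are uniform over $\mathcal C_n$. For a random variable, $\|\cdot\|_N$ is the $L^N$ norm.

Let $u$ be the bounded harmonic function in $D\setminus K$ with boundary values one on $K\cap D$ and zero on the part of the circle outside $K$. Define

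$$\kappa=\lim_{y\downarrow0}u(e^{-y})/y .$$

Lemma 1 uses Assumption 1 and is proved in Appendix 1. The other lemmas use both assumptions and are proved in Appendix 2. Call a probability measure *regular* if it is symmetric, has a bounded density, and has compact support in $O$.

**LEMMA 1.**

(a) *The limit $\kappa$ exists in $(0,\infty)$, and $V(\infty,\Lambda)=\kappa\Lambda$. Also*

$$c\min(k,\Lambda)\le V(k,\Lambda)\le C\min(k,\Lambda),$$

*and $V(k,\Lambda)/k\to\max_KP$ as $k/\Lambda\to0$.*

(b) *There is a finite set of regular measures such that, for every $k$ and $\Lambda$, some member $\tau$ satisfies*

$$\min\left(k,\frac{\Lambda}{\sup U^\tau}\right)\int P\,d\tau\ \ge\ (1-\varepsilon)V(k,\Lambda).$$

(c) *Suppose that $K\subset D$. Then $V(k,\Lambda)=\kappa\Lambda$ for $k\ge C\Lambda$. Further, $K$ has a compact neighbourhood $A\subset D$ such that replacing $K$ by $A$ in (1) multiplies $V(k,\Lambda)$ by at most $1+\varepsilon/2$, for all $k$ and $\Lambda$.*

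It follows that $h\to\infty$ and $h=O(\log n)$ under Assumption 2.

**LEMMA 2.** *Let $v$ be a nonrandom, real, even function vanishing outside $\{\omega\in E_0:|\omega|\ge\eta\}$. Uniformly in $v$, and for each fixed $N\ge2$,*

$$\mathrm E\left(\int v\xi\right)^2\le\frac{4\pi+o(1)}n\int v^2,\qquad \left\|\int v\xi\right\|_N^2\le\frac{C_N}n\int v^2 .$$

For any two members $f,\tilde f$ of $\mathcal C_n$, write

$$G=\log(\tilde f^*/f^*),\qquad M=n^{-1/2}+\sup_{E_0}|G| .$$

**LEMMA 3.** *For any two members, $\sup_{E_0}|G'|\le Ch^2M$. If $f$ is the true density and $\tilde f$ is the pilot, then $\|M\|_N\le C_Nh^4n^{-1/2}$ for each fixed $N\ge2$.*

The next lemma is the central step. It says that a small difference between two admissible log spectra grows, near zero frequency, no faster than a trigonometric polynomial of degree $h$.

**LEMMA 4.** *There is a choice of $E_0$, depending only on $K$ and $\varepsilon$, such that the following holds for large $n$. Any two members with $M\le n^{-1/4}$ satisfy*

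$$|G(\omega)|\le4M\exp(h|\operatorname{Im}\omega|)\qquad\text{for complex }\omega\text{ with }|\omega|\le h^{-1/2}.$$

The last two lemmas give the lower bound. Let

$$\mathcal R_n=\inf_{\hat d}\ \sup_{f\in\mathcal C_n}\mathrm E(\hat d-d)^2,$$

where the infimum is over all estimators.

**LEMMA 5.** *For large $n$ there are distinct nonreal points $a_1,\ldots,a_l$ in a fixed compact subset of $O$, with $l\le k-2$, and coefficients $c_1,\ldots,c_l$, with the following properties. The set of pairs $(a_j,c_j)$ is closed under conjugation, and the functions*

$$r(z)=\sum_{j=1}^l\frac{c_jz}{1-a_jz},\qquad F(z)=-\log(1-z)-r(z)$$

*satisfy*

$$\sum_j|c_j|\le n^{1/2-\varepsilon/5},\qquad |r(e^{i\omega})|+|F(e^{i\omega})|\le C\log\frac{2\pi}{|\omega|}, \tag{4}$$

$$\limsup_n\ \frac{V_n}{2\pi}\int_{-\pi}^{\pi}|F(e^{i\omega})|^2\,d\omega\le(1-\varepsilon)^{-2}. \tag{5}$$

**LEMMA 6.** *In case (i) let $f_{n,0}\in\mathcal C_n$ have $d=0$, and in case (ii) let $f_{n,0}\equiv1$. Suppose that, for each fixed real $t$ and all large $n$, the class contains a density $f_{n,t}$ with memory parameter $t(V_n/n)^{1/2}$ and*

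$$f_{n,t}/f_{n,0}=1+tn^{-1/2}s_n+o(n^{-1/2})\quad\text{in }L^2[-\pi,\pi].$$

*Suppose that $s_n$ is real and even, that $\int s_n^4=o(n)$, and that $\limsup(4\pi)^{-1}\int s_n^2\le I$ with $0<I<\infty$. Then $\liminf n\mathcal R_n/V_n\ge1/I$.*

**THEOREM 1.** *Under Assumptions 1 and 2, the estimator (3) satisfies*

$$\limsup_{n\to\infty}\ \frac n{V_n}\ \sup_{f\in\mathcal C_n}\mathrm E(\hat d-d)^2\le(1+\varepsilon)^2 .$$

**PROOF OF THEOREM 1.** We have $Z-\log\tilde f=\xi-(\tilde d-d)x-G$. Truncation cannot increase the error, so

$$|\hat d-d|\le\frac{|\int w\xi|+|\int wG|}{|\int wx|}. \tag{6}$$

The function $W$ decreases rapidly and has integral zero. Away from the origin, the Fourier transform of $-2\log|v|$ is $2\pi/|t|$. Hence

$$-2\int W(v)\log|v|\,dv=\int\frac{\chi(t)}{|t|}\,dt=1.$$

Now $x(\omega)=-2\log|h\omega|+2\log h+O(\omega^2)$ and $\int w=O(\eta h+h^{-1})$. Therefore $\int wx\to1$.

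By Plancherel's theorem, $4\pi\int w^2\le2h\int\chi^2$. Lemma 2 gives

$$\mathrm E\left(\int w\xi\right)^2\le\{1+\varepsilon+o(1)\}\frac hn. \tag{7}$$

By Lemma 3 and Markov's inequality, the event $M>n^{-1/4}$ has probability $O(n^{-2})$. Since $|\hat d-d|\le1$, its contribution to the risk is negligible. Assume from now on that $M\le n^{-1/4}$.

Write $W=W_++W_-$, where the two terms come from $t>1$ and $t<-1$. Nine integrations by parts give

$$|W_+(v)|\le C|v|^{-9}e^{-\operatorname{Im}v}\qquad(\operatorname{Im}v\ge0).$$

By Cauchy's theorem, the integral of $hW_+(h\omega)G(\omega)$ over $[-h^{-1/2},h^{-1/2}]$ can be moved to the upper semicircle with that diameter. There the exponential factor cancels the growth allowed by Lemma 4, so the integral is $O(h^{-4}M)$. For $W_-$ we use the lower semicircle. Removing the interval $|\omega|<\eta$ changes the integral by $O(\eta hM)$. Thus

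$$\left|\int wG\right|\le C(h^{-4}+\eta h)M .$$

By Lemma 3, the right side has mean square $O(1/n)=o(h/n)$. The theorem follows from (6) and (7), since $h=(1+\varepsilon)V_n$. ∎

**THEOREM 2.** *Under Assumptions 1 and 2, $\mathcal R_n\sim V_n/n$. That is,*

$$\mathcal R_n\sim\frac{V(p+q,\frac12\log n)}{n}\quad\text{for }\mathcal A(p,q,K),\qquad\quad \mathcal R_n\sim\frac{\kappa\log n}{2n}\quad\text{for }\mathcal S(K,L).$$

**PROOF OF THEOREM 2.** Since $\varepsilon$ is arbitrary, Theorem 1 gives $\limsup n\mathcal R_n/V_n\le1$.

For the lower bound, take $r$ and $F$ from Lemma 5. Fix $t$ and put $\delta=t(V_n/n)^{1/2}$. By (4), for large $n$,

$$|\delta|\sum_j|c_j|\le n^{-\varepsilon/6}. \tag{8}$$

Consider case (i). Since $l\le p+q-2$, the conjugate pairs can be divided into two groups, containing at most $p$ and at most $q$ points. Let $r=r_1+r_2$ be the corresponding decomposition. Let $\phi_0$ and $\theta_0$ be the products of $1-a_jz$ over the two groups, and put

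$$\phi_\delta=\phi_0(1+\delta r_1),\qquad \theta_\delta=\theta_0(1-\delta r_2).$$

These are real polynomials of degrees at most $p$ and $q$, with constant term one. The reciprocal roots of $\phi_\delta$ are the zeros of

$$\prod(\zeta-a_j)\left\{1+\delta\sum\frac{c_j}{\zeta-a_j}\right\},$$

where the product and sum run over the first group. The $a_j$ stay a fixed distance from the complement of $O$, so (8) excludes zeros outside $O$. The same argument applies to $\theta_\delta$. Hence, with $z=e^{i\omega}$, the density

$$f_{n,t}=|1-z|^{-2\delta}\,|\theta_\delta(z)/\phi_\delta(z)|^2$$

belongs to $\mathcal A(p,q,K)$.

In case (ii), put $r_1=0$ and $f_{n,t}=|1-z|^{-2\delta}|1-\delta r(z)|^2$. By (8), the function

$$\psi(z)=\log\{1-\delta r(z)\}+\log\{1-\delta r(1/z)\}$$

is analytic and uniformly $o(1)$ on $\bar D\setminus K$, and $\int f^*\to2\pi$. So $f_{n,t}\in\mathcal S(K,L)$.

In both cases

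$$\frac{f_{n,t}}{f_{n,0}}=\left|(1-z)^{-\delta}\left(1-\frac{\delta r}{1+\delta r_1}\right)\right|^2 .$$

By (4) and (8), the expression inside the modulus differs from $1+\delta F$ by $O(\delta^2+|\delta|n^{-\varepsilon/6})=o(n^{-1/2})$ in $L^4[-\pi,\pi]$. The expansion in Lemma 6 therefore holds with $s_n=2V_n^{1/2}\operatorname{Re}F$.

By (4), $\int s_n^4=O(\log^2n)$. Since $F$ is analytic in $D$ and $F(0)=0$,

$$\frac1{4\pi}\int s_n^2=\frac{V_n}{2\pi}\int|F|^2 .$$

Lemma 6 and (5) give $\liminf n\mathcal R_n/V_n\ge(1-\varepsilon)^2$. Now let $\varepsilon\to0$. ∎

## 4. EXAMPLES

We begin with the usual restriction, that all reciprocal roots have modulus at most $a$. Put

$$h_n=\frac{\log n}{2\log(1/a)} .$$

This is the order at which the geometric factor $a^h$ in the FEXP bias falls to $n^{-1/2}$.

**COROLLARY 1.** *Let $K=\{|z|\le a\}$ with $0<a<1$, and let $k=p+q\to\infty$ with $k=n^{o(1)}$. For the class $\mathcal A(p,q,K)$:*

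(a) *if $k=o(\log n)$, then $\mathcal R_n\sim\dfrac{1+a}{1-a}\cdot\dfrac kn$;*

(b) *if $\liminf k/h_n\ge1$, then $\mathcal R_n\sim h_n/n$;*

(c) *if $\limsup k/h_n<1$, then $\limsup n\mathcal R_n/h_n<1$.*

**PROOF.** Part (a) follows from Theorem 2 and Lemma 1(a).

Here $u(z)=\log|z|/\log a$, so $V_n\le\kappa\Lambda=h_n$. The uniform measure of mass $\min(k,h_n)$ on $|z|=a$ is admissible in (1), and the mean of $P$ on this circle is one. This proves (b).

For (c), fix $0<t<1/\log(1/a)$. By weak compactness, $V(t,1)$ is attained by some measure $\mu$. The function $u-U^\mu$ is nonnegative and harmonic in $a<|z|<1$, and vanishes on the unit circle. Its mean on $|z|=s$ is $\{1/\log(1/a)-\mu(D)\}\log(1/s)$, which is positive. By Hopf's lemma, its inward derivative at $z=1$ is positive. By (9) below, this derivative equals $\kappa-V(t,1)$. Part (c) follows because $V(k,\Lambda)=\Lambda V(k/\Lambda,1)$. ∎

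Thus a known bound on $p+q$ improves the first-order risk exactly when it is asymptotically below $h_n$. Beyond that point, the ARFIMA problem is as hard as the semiparametric one.

**COROLLARY 2.** *Fix $0<\rho<\pi$ and $L\ge7$, and assume that $\int f^*\le L$. If $\log f^*$ is analytic and bounded by $L$ in the strip $|\operatorname{Im}\omega|<\rho$, then*

$$\mathcal R_n\sim\frac{\log n}{2\rho n}.$$

*If this is assumed only in the disc $|\omega|<\rho$, then*

$$\mathcal R_n\sim\frac4\pi\cdot\frac{\log n}{2\rho n}.$$

**PROOF.** For the strip, $K=\{|z|\le e^{-\rho}\}$ and $\kappa=1/\rho$. For the disc, $K$ is the complement in $\bar D$ of $\{e^{i\omega}:|\omega|<\rho,\ \operatorname{Im}\omega\ge0\}$, and Assumption 1 holds. In this case

$$u(e^{i\omega})=\frac2\pi\arg\frac{\rho+\omega}{\rho-\omega},$$

so that $\kappa=4/(\pi\rho)$. Apply Theorem 2. ∎

The first constant is that of Iouditsky *et al.* (2001). The second class allows jumps, zeros and integrable seasonal poles at frequencies above $\rho$. Allowing all of these raises the minimax mean squared error by about 27%.

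Finally, let $K$ be the disc with diameter $[b,a]$, where $-1<b<0<a<1$. Put $\alpha=(1+a)/(1-a)$ and $\beta=(1+b)/(1-b)$. In the coordinate $s=(1+z)/(1-z)$, the function $u$ is proportional to $\log|(s+\sqrt{\alpha\beta})/(s-\sqrt{\alpha\beta})|$. Hence

$$\kappa=\frac{\sqrt{\alpha\beta}}{\log\{(\sqrt\alpha+\sqrt\beta)/(\sqrt\alpha-\sqrt\beta)\}}\le\frac\alpha2 .$$

This constant stays bounded as $b\to-1$.

The ordinary FEXP estimator behaves differently. Apply the mean squared error expansion in Hurvich (2001, Section 3) to an AR(1) factor with coefficient $b$. For the deterministic orders covered by that expansion, the risk is at least

$$\{1+o(1)\}\,\frac{\pi^2}{6}\cdot\frac{\log n}{2n\log(1/|b|)} .$$

Its inefficiency is therefore unbounded as $b\to-1$. For $a=0.5$ and $b=-0.95$ we have $\kappa\approx1.50$ and $1/\log(1/|b|)\approx19.5$. The ratio is about 13, even before the factor $\pi^2/6$ is counted.

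## 5. DISCUSSION

For roots in a fixed region, Theorem 2 describes the passage from parametric to semiparametric estimation of $d$. The risk depends on $p$ and $q$ only through their sum. Within the range of orders considered, a uniform rate faster than $(\log n)/n$ is possible if and only if $p+q=o(\log n)$.

The results also bear on the choice of the FEXP order. Without prewhitening, the order must be large enough to remove the bias from every root. After prewhitening, the order $(1+\varepsilon)V_n$ suffices, and it gives little weight to roots far from $z=1$. The pilot uses a fixed band of frequencies, while the correction uses a shrinking neighbourhood of zero.

The analysis has several limitations. The series is Gaussian, and $K$ and the bounds on the orders are treated as known. We have not determined the cost of selecting them from the data. The exact constant for fixed $p+q$ is not covered, and neither are roots approaching $z=1$; see Pötscher (2002) for obstacles to uniform estimation when the short-memory factor is insufficiently restricted. The ARFIMA pilot requires a nonconvex optimization, and we make no claim about its computational cost. Finally, since $h=O(\log n)$, convergence may be slow. We have not studied finite-sample performance.

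## APPENDIX 1

We first record the potential theory that is needed. The identity

$$1-e^{-2g(z,a)}=\frac{(1-|z|^2)(1-|a|^2)}{|1-\bar az|^2}$$

shows that, as $\omega\to0$ in the upper half-plane,

$$U^\mu(e^{i\omega})=\{1+o(1)\}\operatorname{Im}\omega\int P\,d\mu . \tag{9}$$

This holds uniformly over positive measures in $D$ supported a fixed distance from the point 1.

We use the following facts. For (F1) and (F2), see Armitage and Gardiner (2001, Chapter 5). For (F3), see Ransford (1995, Theorem 3.8.3).

(F1) *Balayage.* Let $v\ge0$ be superharmonic in $D$, and let $A\subset D$ be compact. There is a measure $\nu$ on $A$ with $U^\nu\le v$ in $D$ and $U^\nu=v$ in the interior of $A$. For fixed $v$, this potential increases with $A$.

(F2) *Domination.* Let $\mu$ have compact support in $D$ and bounded potential. If a superharmonic $v\ge0$ satisfies $v\ge U^\mu$ on the support of $\mu$, then $v\ge U^\mu$ in $D$.

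(F3) If $\zeta$ is a boundary point of a connected open set in the plane, and $v$ is superharmonic near $\zeta$, then $v(\zeta)$ is the lower limit of $v$ at $\zeta$ along that set.

(F4) For measures with compact support in $D$, $U^\nu\le U^\mu$ implies $\nu(D)\le\mu(D)$. Indeed, the mean of $U^\mu$ on $|z|=s$ is $\mu(D)\log(1/s)$ for $s$ near one.

**PROOF OF LEMMA 1.** Let $K_j$ be increasing compact subsets of $O$ whose interiors exhaust $O$. Given a bounded superharmonic $v\ge0$, let $\nu_j$ be its balayage onto $K_j$, and put $v^*=\lim U^{\nu_j}$. This limit is superharmonic and equals $v$ on $O$. By (F3), it equals $v$ on $K\cap D$.

First take $v=1$. Then $v^*$ is harmonic in $D\setminus K$, and by lower semicontinuity it tends to one at points of $K\cap D$. By (9), the integrals $\int P\,d\nu_j$ are bounded. For $z$ near a point of the circle outside $K$, we have $g(z,a)\le C(1-|z|)P(a)$ for all $a\in K\cap D$. So $v^*$ tends to zero at such points, and $v^*=u$ in $D\setminus K$.

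By (F2), $u$ is the supremum of the potentials admissible for $V(\infty,1)$. Formula (9) now gives $\kappa=V(\infty,1)\in(0,\infty)$.

Next take $v=U^\mu$, where $\mu$ is admissible for $V(k,\Lambda)$. By (F2), $v^*=U^\mu$. The measures $\nu_j$ are admissible by (F4), and $\int P\,d\nu_j\to\int P\,d\mu$ by (9).

Convolve $\nu_j$ with the uniform distribution on a small disc, and average the result with its reflection in the real axis. This does not increase the supremum of the potential, because $g(z,\cdot)$ is superharmonic. It preserves $\int P\,d\nu_j$, because $P$ is harmonic and symmetric. Consequently

$$V(k,\Lambda)=\sup_{\tau\ \mathrm{regular}}\ \min\left(k,\frac\Lambda{\sup U^\tau}\right)\int P\,d\tau. \tag{10}$$

Any fixed $\tau$ gives the lower bound in (a), and clearly $V\le\min(k\max_KP,\kappa\Lambda)$. Taking $\tau$ concentrated near a maximizer of $P$ gives the limit as $k/\Lambda\to0$. This proves (a).

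For (b) and (c), we may put $\Lambda=1$ by homogeneity. In (b), the argument just given supplies one measure for all sufficiently small $k$. A near-maximizer for $k=\infty$ serves for all sufficiently large $k$. On the remaining compact range, apply (10) on a fine geometric grid. This suffices because $V(k,1)$ is nondecreasing and $V(k,1)/k$ is nonincreasing.

For (c), let $A_j\subset D$ be compact neighbourhoods decreasing to $K$, and let $V^{(j)}$ be the corresponding values of (1). Fix $k<\infty$. A weak limit of measures admissible for $A_j$ is admissible for $K$, because $g(z,\cdot)$ is lower semicontinuous. Hence $V^{(j)}(k,1)\to V(k,1)$.

For small $k$, use $V^{(j)}(k,1)\le k\max_{A_j}P$ together with (a). For large $k$, note that $U^\mu(0)=\int\log(1/|a|)\,d\mu\le1$ bounds the mass of any admissible measure on $A_1$. So the constraint on mass is inactive when $k\ge C$. A finite geometric grid again covers the remaining range. ∎

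## APPENDIX 2

**PROOF OF LEMMA 2.** Let $f_X=|1-e^{i\omega}|^2f$ be the spectral density of $\{X_t\}$. Put $S=\hat I/f_X$, so that $\xi=\log S$. The kernel

$$Q(\lambda)=\frac{|1+e^{i\lambda}|^{2m}}{2\pi\binom{2m}m}$$

is an even probability density on the circle, and $Q(\lambda)\le C\sqrt m\,e^{-m\lambda^2/4}$ for $|\lambda|\le\pi$.

Let $\omega\in E_0$ with $|\omega|\ge\eta$, and put $b=n^{-3/10}$. Within distance $b$ of $\omega$, the first two derivatives of $\log f^*$ are $O(k)$ in case (i) and $O(L)$ in case (ii). The first two derivatives of $\log f_X$ are therefore $O(n^{1/20})$ and $O(n^{1/10})$. In particular, $f_X(\lambda)/f_X(\omega)=1+o(1)$ on this interval.

Also $\int f_X/f_X(\omega)\le\exp(n^{o(1)})$, whereas $mb^2\ge n^{1/15}$. With distances measured on the circle, it follows that

$$\int_{|\lambda-\omega|>b}Q(\lambda-\omega)\frac{f_X(\lambda)}{f_X(\omega)}\,d\lambda=O(n^{-100}). \tag{11}$$

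Since $\mathrm E\hat I=Q*f_X$, Taylor's formula and the symmetry of $Q$ give

$$\mathrm ES(\omega)=1+O(n^{1/10}/m)=1+O(n^{-17/30}). \tag{12}$$

Write $S(\omega)$ as the average over $t$ of $|\tilde X_t(\omega)|^2$, where $\tilde X_t(\omega)$ is the normalized filtered series from Step 1. Put $\gamma_t(\omega,\omega')=\mathrm E\tilde X_t(\omega)\overline{\tilde X_0(\omega')}$. The Gaussian fourth moment formula gives

$$0\le\operatorname{Cov}\{S(\omega),S(\omega')\}\le\frac1{n-m-1}\sum_{|t|<n}\left\{|\gamma_t(\omega,\omega')|^2+|\gamma_t(\omega,-\omega')|^2\right\}.$$

Here $\gamma_t(\omega,\omega')$ is the integral of $e^{it\lambda}$ against a function of modulus

$$\left\{\frac{Q(\lambda-\omega)Q(\lambda-\omega')}{f_X(\omega)f_X(\omega')}\right\}^{1/2}f_X(\lambda).$$

By (11) and the Cauchy–Schwarz inequality, restricting $\lambda$ to lie within $b$ of both frequencies changes $\gamma_t$ by $O(n^{-50})$. Parseval's identity for the restricted function yields

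$$\operatorname{Cov}\{S(\omega),S(\omega')\}\le\frac{2\pi+o(1)}n\left\{(Q*Q)(\omega-\omega')+(Q*Q)(\omega+\omega')\right\}+O(n^{-10}).$$

Since $Q*Q$ is a probability density bounded by $C\sqrt m$, we obtain

$$\operatorname{Var}S(\omega)=O(n^{-2/3}),\qquad \operatorname{Var}\int vS\le\frac{4\pi+o(1)}n\int v^2. \tag{13}$$

Every fixed $L^N$ norm of a centred Gaussian quadratic form is bounded by a multiple of its standard deviation. Thus $\|S-1\|_N=O(n^{-1/3})$.

Moreover, $S(\omega)$ is a nonnegative combination of independent $\chi^2_1$ variables, so $\mathrm Ee^{-sS}\le(1+2s\mathrm ES)^{-1/2}$. It follows that $\Pr(S<y)\le C\sqrt y$, and so all moments of $\log S$ are bounded. The inequality

$$|\log S-(S-1)|\le4(S-1)^2(1+|\log S|),$$

together with (12), now gives $\|\xi-(S-\mathrm ES)\|_N=O(n^{-17/30})=o(n^{-1/2})$.

Integrate against $v$. Both assertions follow from (13), since $\int v(S-\mathrm ES)$ is also a centred Gaussian quadratic form. ∎

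**PROOF OF LEMMA 3.** In case (i), we have $e^{G(\omega)}=R(e^{i\omega})$, where

$$R(z)=\frac{\tilde\sigma^2}{\sigma^2}\cdot\frac{\tilde\theta(z)\tilde\theta(1/z)\,\phi(z)\phi(1/z)}{\tilde\phi(z)\tilde\phi(1/z)\,\theta(z)\theta(1/z)} .$$

This function satisfies $R(1/z)=R(z)$. It has at most $k$ zeros and at most $k$ poles in $D$, all of them in $K$. Let $\mu$ be the counting measure of these poles. If $M\le1$, then $|R-1|\le2M$ on the circle. Multiplying by the Blaschke product of the poles and applying the maximum principle gives

$$|R(z)-1|\le2M\exp\{U^\mu(z)\},\qquad z\in D. \tag{14}$$

Suppose first that $k\le\Lambda$, so that $h$ is of order $k$. If $M\le1$, then (14) and symmetry give $|R-1|\le CM$ within distance $c/k$ of the circle. Cauchy's estimate gives $|G'|\le CkM$. If $M>1$, the same conclusion follows from the direct bound $|G'|\le Ck$.

Suppose next that $k>\Lambda$, which includes case (ii). Then $h$ is of order $\log n$. In a fixed complex neighbourhood of $E_0$, the function $G$ is analytic and $|G|\le M+n^{o(1)}\le nM$.

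Write $E_0$ as a finite union of intervals, each lying inside an ellipse in this neighbourhood with foci at its endpoints. Rescale such an interval to $[-1,1]$, and use the variable $(\zeta+1/\zeta)/2$. Hadamard's three circles theorem gives $|G|\le CM$ for $1\le|\zeta|\le1+1/\log n$. This region covers all points within $c/\log^2n$ of the interval. Cauchy's estimate gives $|G'|\le CM\log^2n$, which proves the first assertion.

Now let $\tilde f$ be the pilot. Let $T$ be $n^{-1/2}$ plus twice the largest absolute bin average of $\xi$. There are $O(J)$ bins, so Lemma 2 gives $\|T\|_N\le C_NJn^{-1/2}$.

By the definition of the pilot, every bin average of

$$\Delta=\log\tilde f-\log f=(\tilde d-d)x+G$$

is at most $T$ in absolute value. So each bin contains a point where $|\Delta|\le T$. Take such points $\omega_1\in[1/J,3/J]$ and $\omega_2\in[6/J,10/J]$. For large $n$ we have $x(\omega_1)-x(\omega_2)\ge1$, and hence

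$$|\tilde d-d|\le2T+Ch^2M/J .$$

Every point of $E_0\cap[0,\pi]$ is within $3/J$ of a point in the same component at which $|\Delta|\le T$ and $|x|\le C\log J$. Therefore

$$M\le2T+C|\tilde d-d|\log J+\frac{Ch^2M}J\le CT\log J+\frac{Ch^2\log J}{J}M .$$

Since $J=h^3\to\infty$, the last term can be absorbed on the left. Thus $M\le CT\log J$, and the second assertion follows. ∎

**PROOF OF LEMMA 4.** Since $G$ is real on the real axis, it is enough to consider $\operatorname{Im}\omega>0$.

*Case (i).* Take $A$ from Lemma 1(c), and let $A_0$ be a compact neighbourhood of $K$ contained in the interior of $A$. We first show that, for large $n$,

$$|R-1|\le\tfrac12\quad\text{on }\bar D\setminus A_0. \tag{15}$$

The function $R'/R$ is analytic on $\bar D\setminus K$. On each fixed compact subset of this set it is $O(k)$, and $k=n^{o(1)}$. On the unit circle its modulus is at most $Ch^2M\le n^{-1/5}$, by Lemma 3.

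Because $D\setminus K$ is connected, the two-constants theorem (Ransford, 1995, Section 4.3) gives $|R'/R|\le n^{-c}$ on each fixed compact subset of $\bar D\setminus K$, with $c$ depending on the subset. All points of $\bar D\setminus A_0$ can be joined to the circle by paths of bounded length within one such subset. Integration along these paths proves (15).

Put $s=\log\{|R-1|/(2M)\}$, which is subharmonic in $D\setminus K$. Since $M\ge n^{-1/2}$, inequalities (14) and (15) give

$$s\le v:=\min(U^\mu,\Lambda)\quad\text{on }D\setminus A_0 .$$

The function $v$ is nonnegative and superharmonic. Let $\nu$ be its balayage onto $A$. Then $U^\nu\le\Lambda$, and $\nu(D)\le k$ by (F4). Lemma 1(c) gives

$$\int P\,d\nu\le(1+\varepsilon/2)V_n .$$

The function $s-U^\nu$ is subharmonic in $D\setminus A_0$. It is nonpositive near the boundary of $A_0$, where $U^\nu=v$. Its upper limits on the unit circle are also nonpositive. Hence $s\le U^\nu$ throughout $D\setminus A_0$.

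By (9), $U^\nu(e^{i\omega})\le h\operatorname{Im}\omega$ for $|\omega|\le h^{-1/2}$ and large $n$. By (15), $G$ is the principal logarithm of $R$ at these points. Therefore

$$|G|\le2|R-1|\le4M\exp(h\operatorname{Im}\omega).$$

*Case (ii).* Let $u_0$ be the harmonic measure in $D$ of the arcs corresponding to $E\setminus E_0$. If $E_0$ contains a fixed neighbourhood of zero, then $u_0(e^{i\omega})\le C|E\setminus E_0|\operatorname{Im}\omega$ near zero. Choose $E_0$ so large that this bound is at most $(\varepsilon\kappa/2)\operatorname{Im}\omega$.

The function $s=\log(|\tilde\psi-\psi|/M)$ is subharmonic in $D\setminus K$. It is bounded above by $\Lambda'=\log(2L\sqrt n)$, and is nonpositive on the arcs corresponding to $E_0$. The maximum principle, which allows finitely many exceptional boundary points, gives $s\le\Lambda'(u+u_0)$.

Now $\Lambda'\sim\Lambda$, $V_n=\kappa\Lambda$, and $u(e^{i\omega})=\{\kappa+o(1)\}\operatorname{Im}\omega$ by (9). Thus $s(e^{i\omega})\le h\operatorname{Im}\omega$ for $|\omega|\le h^{-1/2}$ and large $n$. ∎

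**PROOF OF LEMMA 5.** Take $\tau$ from Lemma 1(b). It may vary with $n$, but only within a fixed finite set. Put

$$l=2\left\lfloor\frac12\min\left(k-2,\frac{(1-\varepsilon)\Lambda}{\sup U^\tau}\right)\right\rfloor .$$

Then $l\to\infty$ and $l=O(\log n)$.

Draw $l/2$ independent points from $\tau$ and adjoin their conjugates. Since $\tau$ has a bounded density, all mutual distances exceed $l^{-2}$ with probability tending to one. On that event, $g(a_i,a_j)\le\log(2l^2)$ for $i\ne j$.

Given one of the points, the other conjugate pairs make independent contributions to its potential, each with mean at most $2\sup U^\tau$. Truncate $g$ at $\log(2l^2)$, apply Hoeffding's inequality with deviation $l^{3/4}$, and take a union bound over the points. Together with the law of large numbers, this shows that there is a configuration of distinct nonreal points with

$$\max_j\sum_{i\ne j}g(a_i,a_j)\le l\sup U^\tau+o(l)\le(1-\varepsilon/2)\Lambda, \tag{16}$$

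$$h_0:=\sum_jP(a_j)=l\int P\,d\tau+o(l)\ge\{(1-\varepsilon)^2-o(1)\}V_n. \tag{17}$$

Let $B(z)=\prod_j(z-a_j)/(1-\bar a_jz)$. This function is positive on $[0,1]$. In the Hardy space $H^2$, consider

$$\ell(z)=-\frac{\log(1-z)}z=\int_0^1\frac{dt}{1-tz}.$$

The functions $1/(1-a_jz)$ span the orthogonal complement of $BH^2$. Define $\sum_jc_j/(1-a_jz)$ to be the orthogonal projection of $\ell$ onto their span. By uniqueness, conjugate points have conjugate coefficients.

The distance of $1/(1-a_jz)$ from the span of the other $l-1$ functions is

$$(1-|a_j|^2)^{-1/2}\exp\Big\{-\sum_{i\ne j}g(a_i,a_j)\Big\}.$$

Hence (16) gives $|c_j|\le\|\ell\|_{H^2}\,n^{1/2-\varepsilon/4}$. This proves the first bound in (4).

The projection of $1/(1-tz)$ onto $BH^2$ is $B(t)B(z)/(1-tz)$. Therefore

$$F(z)=zB(z)\int_0^1\frac{B(t)}{1-tz}\,dt,\qquad \|F\|_{H^2}^2=\sum_{i\ge0}\left(\int_0^1t^iB(t)\,dt\right)^2 .$$

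Since $|B|\le1$, the first formula gives the second bound in (4).

Fix $0<\gamma<1$. By (9), there is $t_0<1$ such that $B(t)\le t^{\gamma h_0}$ on $[t_0,1]$. On $[0,t_0]$ we have $B(t)\le e^{-cl}$, with $c$ depending on $\gamma$. The second formula now gives

$$\|F\|_{H^2}\le\Big\{\sum_{i\ge1}(i+\gamma h_0)^{-2}\Big\}^{1/2}+Ce^{-cl}\le(\gamma h_0)^{-1/2}+Ce^{-cl}.$$

Since $h_0=O(l)$, we obtain $\limsup h_0\|F\|_{H^2}^2\le1/\gamma$. Let $\gamma\to1$ and use (17) to obtain (5). ∎

**PROOF OF LEMMA 6.** Write $f_0=f_{n,0}=\sigma^2|\theta_0/\phi_0|^2$. In case (ii), take $p=q=0$ and $\sigma=1$. Let $\Gamma(f)$ be the $n\times n$ matrix with entries $\int e^{i(s-t)\omega}f(\omega)\,d\omega$. For real even $v$, put

$$H(v)=\Gamma(f_0)^{-1/2}\,\Gamma(f_0v)\,\Gamma(f_0)^{-1/2}.$$

The eigenvalues of $H(v)$ have the form $\int v|e_i|^2f_0$. Here $e_1,\ldots,e_n$ is an orthonormal basis, in $L^2(f_0\,d\omega)$, of the polynomials in $z=e^{i\omega}$ of degree less than $n$.

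The functions $\sigma e_i\theta_0/\phi_0$ are orthonormal in $H^2$. They belong to the space of functions with denominator $\phi_0$ and numerator of degree less than $n+p+q$. This space is the orthogonal complement of $z^{n+q}B_0H^2$, where $B_0$ is the Blaschke product of the $p$ reciprocal roots $a_j$ of $\phi_0$. On the circle, the diagonal of its reproducing kernel is

$$n+q+\sum_{j=1}^p\frac{1-|a_j|^2}{|1-\bar a_jz|^2}=n+O(p+q).$$

Thus $\sum_i|e_i|^2f_0\le\{1+o(1)\}n/(2\pi)$ uniformly. Jensen's inequality gives

$$\operatorname{tr}H(v)^{j}\le\{1+o(1)\}\frac n{2\pi}\int v^{j},\qquad j=2,4. \tag{18}$$

Standardize the data to a vector $Y$ that is standard normal under $f_0$. Under $f_{n,t}$, its covariance matrix is $\mathrm{Id}+tH_n+E_n$, where $H_n=n^{-1/2}H(s_n)$. By (18),

$$\operatorname{tr}E_n^2\to0,\qquad \operatorname{tr}H_n^4\to0,\qquad \limsup\tfrac12\operatorname{tr}H_n^2\le I .$$

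In particular, $tH_n+E_n$ has bounded Frobenius norm, and its operator norm tends to zero. Expansion of the Gaussian log likelihood ratio under $f_0$ gives

$$\frac t2\left(Y'H_nY-\operatorname{tr}H_n\right)-\frac{t^2}4\operatorname{tr}H_n^2+o_P(1).$$

Pass to a subsequence on which $n\mathcal R_n/V_n$ tends to its lower limit and $\frac12\operatorname{tr}H_n^2\to I_0\le I$.

If $I_0>0$, Lyapunov's theorem shows that $\frac12(Y'H_nY-\operatorname{tr}H_n)$ converges in law to $N(0,I_0)$. The experiments are therefore locally asymptotically normal with information $I_0$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, for any estimators $T_n$ in such experiments,

$$\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ \mathrm E_t(T_n-t)^2\ge1/I_0 .$$

If $I_0=0$, the laws for any two fixed values of $t$ merge in total variation, and the left side is infinite. In either case, taking $T_n=(n/V_n)^{1/2}\hat d$ proves the lemma. ∎
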